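# The Sandwich Phenomenon in Semi-Supervised Least Squares: Beyond Gaussian covariates and linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two semi-supervised variants of least squares that use the population covariance of the covariates, and ask by how much they can outperform both ordinary least squares and the null model. Yuval and Rosset answered this for a true linear model with Gaussian covariates: the first variant never outperforms both (the *Sandwich phenomenon*), and the second gains $O(1/n)$. We remove both assumptions and find the leading term of the gain, with finite-sample error bounds.

In a true linear model the gain is determined by the kurtosis matrix of the covariates. Over log-concave distributions in dimension $p$, the largest relative gain has exact order $\sqrt p/n$, and for some of them the second variant gains nothing. For a general response, which may be non-linear and heteroscedastic, the departure from the Sandwich is given by a single covariance. The largest relative gain then has exact order $1/p+1/\sqrt n$, provided $p/n$ stays away from one.

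## 1 Introduction

### 1.1 Background and related work

A large unlabeled sample reveals the covariance matrix of the covariates. The simplest way to use it in linear regression is to substitute it for the sample covariance in the ordinary least squares (OLS) formula. The resulting estimator $\tilde\beta$ was studied by Dicker (2012) and Tarpey et al. (2014). Yuval and Rosset (2020) derived it, together with a centered version $\breve\beta$, from a general semi-supervised form of empirical risk minimization. They call an estimator *effective* if it predicts better than both OLS and the null model.

Their Theorem 1 concerns a true linear model with Gaussian covariates. It states that $\tilde\beta$ is never effective (see also Dicker, 2012, Proposition 7), and that $\breve\beta$ is effective, by an $O(1/n)$ margin, on a range of noise levels. For independent non-Gaussian coordinates they suggest that the picture persists, with a small violation whose sign depends on the fourth moment. They note that their argument does not control the expected risk of OLS. For dependent coordinates and misspecified models they evaluate the thresholds numerically, and observe substantial gains. Their later work (Yuval and Rosset, 2023) shows that it is beneficial to mix $\breve\beta$ with OLS. Gains under misspecification are also known for other semi-supervised estimators (Chakrabortty and Cai, 2018; Azriel et al., 2022).

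The obstacle to extending the theorem is that the leading terms of the competing risks cancel, so a first-order formula for the risk of OLS cannot decide whether an estimator is effective. Mourtada (2022) proved the lower bound $\sigma^2p/(n-p+1)$ on this risk for every design, and an upper bound $\sigma^2(p/n)(1+Cp/n)$ for regular designs with $n\ge Cp$. His bounds under misspecification are first-order sharp when $p=o(n)$. Fourth-moment corrections to spectral statistics with regular test functions are known for independent coordinates (Najim and Yao, 2016) and for certain symmetric dependent ones (Richard and Guionnet, 2014). The risk of OLS involves a singular test function, and under misspecification it is not a spectral statistic at all.

In this paper we give two extensions of the Gaussian theorem. Both cover all log-concave covariates, as well as independent coordinates with bounded densities and finitely many moments.

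- Theorem 1 treats the true linear model. It gives the largest relative gain of $\tilde\beta$ and $\breve\beta$ with error $O(1/n)$ for all $n>p$, and with error $O(n^{-3/2})$ when $p/n$ stays away from one. This proves the suggested role of the fourth moment, with its constant, and shows when the range of effectiveness of $\breve\beta$ disappears.
- Theorem 2 replaces linearity and constant variance by a moment bound on the residual. It identifies the departure from the Sandwich up to $O(1/n)$, and gives the exact order of the largest gain. It goes beyond the earlier theorem even for Gaussian covariates.

### 1.2 Notations, assumptions, and main idea

The training sample $(X,Y)$ consists of $n>p$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$. We write $k=n-p$ and $\gamma=p/n$. We work in the total information scenario, where $\mathbb Ex=0$ and the invertible matrix $\Sigma=\mathbb E[xx^T]$ is known. The null model predicts the known mean of $y$, which we take to be zero. Put

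$$\beta=\Sigma^{-1}\mathbb E[xy],\qquad \epsilon=y-x^T\beta,\qquad \sigma^2=\mathbb E\epsilon^2>0,\qquad \tau^2=\beta^T\Sigma\beta .$$

A *true linear model* is one in which $\mathbb E[\epsilon|x]=0$ and $\mathrm{Var}(\epsilon|x)=\sigma^2$. The estimators are

$$\hat\beta=(X^TX)^{-1}X^TY,\qquad \tilde\beta=(n\Sigma)^{-1}X^TY,\qquad \breve\beta=(n\Sigma)^{-1}(X^TY-n\overline X\,\overline Y).$$

We compare them by the reducible prediction error $R(\dot\beta)=\mathbb E[(\dot\beta-\beta)^T\Sigma(\dot\beta-\beta)]$, so the null model has $R(0)=\tau^2$. These risks are invariant under invertible linear changes of the covariates. **We therefore take $\Sigma=I$ throughout.** For general $\Sigma$, the assumptions and formulas refer to $\Sigma^{-1/2}x$.

We write $|\cdot|$ for Euclidean length, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable or of the length of a random vector. The Frobenius product and norm are $\langle A,B\rangle$ and $\|A\|_F$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $s_d(A)=\sum_{j>d}\lambda_j(A)$.

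The fourth cumulant tensor $\mathcal K$ of $x$ acts on symmetric matrices through

$$\mathrm{Cov}(x^TAx,x^TBx)=2\langle A,B\rangle+\langle A,\mathcal KB\rangle. \tag{1}$$

The kurtosis matrix of Móri, Rohatgi and Székely (1994) is $K=\mathcal KI=\mathbb E[|x|^2xx^T]-(p+2)I$. We set

$$\kappa(\beta)=\beta^TK\beta/\tau^2,\qquad \bar\kappa=\mathrm{tr}(K)/p .$$

Both vanish for Gaussian covariates.

In the Gaussian linear model with $n>p+1$, the Sandwich phenomenon follows from the identity

$$R(\tilde\beta)=\frac{p+1}{n}R(0)+\frac{n-p-1}{n}R(\hat\beta),$$

whose weights add up to one. Our main idea is to compute the defect in this identity from two exact leave-one-out relations, (7) and (16) below. They allow concentration at scale $n^{-1/2}$ to determine the risk of OLS beyond its leading term. Leave-one-out analysis is a standard tool in this regime (El Karoui et al., 2013), and (7) is close in spirit to the leverage formula of Mourtada (2022).

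The constants $c,C,n_0$, and those implied by $O(\cdot)$, depend only on the parameters $L,M,\gamma_0,m$ of the statement at hand.

## 2 Semi-Supervised OLS

### 2.1 Distributional assumptions and variance analysis

**Assumption 1.** For some $L\ge1$:

(a) $\|x^TAx-\mathrm{tr}A\|_2\le L\|A\|_F$ for every symmetric $A$;

(b) for every $d\le p$, the projection of $x$ on any $d$-dimensional subspace has a density bounded by $L^d$.

The finer expansions also use the following, with $r=3$ or $r=4$.

**Assumption 2 (with exponent $r$).** $\|x^TAx-\mathrm{tr}A\|_r\le L\|A\|_F$ for every symmetric $A$, and the sum of squares of the entries of $\mathcal K$ is at most $Lp$.

By symmetrization, the bounds on quadratic forms hold for all square matrices. They imply $\|u^Tx\|_{2r}\le C|u|$ and $\|x\|_{2r}\le C\sqrt p$, with $r=2$ under Assumption 1. By (1), the spectrum of $\mathcal K$ lies in $[-2,L^2-2]$. Hence

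$$|\kappa(\beta)|\le\|K\|_F\le C\sqrt p,\qquad |\bar\kappa|\le C. \tag{2}$$

**Proposition 1.** *(i) Every log-concave distribution satisfies both assumptions, with $r=4$ and a universal $L$.*

*(ii) Suppose $x$ has independent coordinates with densities bounded by $M$. Assumption 1 holds if their fourth moments are at most $M$, and Assumption 2 holds if their $2r$-th moments are at most $M$. The constant $L$ depends only on $M$.*

*Proof.* (i) Letwin (2026, Theorem 1.2) proved that $\mathrm{Var}(x^TAx)\le8\|A\|_F^2$. The $L^4$ and $L^2$ norms of a quadratic polynomial of a log-concave vector are comparable up to a universal constant (Carbery and Wright, 2001). Marginals of $x$ are isotropic and log-concave, and by the slicing theorem (Klartag and Lehec, 2025) such a density on $\mathbb R^d$ is at most $C^d$. Finally, the cumulant bound of Bizeul, Klartag and Lehec (2026, stated in their Section 1) gives $\|\mathcal K(u,\cdot,\cdot,\cdot)\|_F^2\le C|u|^2$. Sum this over an orthonormal basis.

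(ii) The bounds on quadratic forms follow from Lemma B.26 of Bai and Silverstein (2010). The density bound $(CM)^d$ is Theorem 1.1 of Rudelson and Vershynin (2015). The tensor $\mathcal K$ is diagonal with bounded entries. ∎

Let $S=X^TX$. For $\nu\ge0$ define

$$G=(S+\nu I)^{-1},\qquad G_i=(S-x_ix_i^T+\nu I)^{-1},\qquad t=\mathrm{tr}\,G,\qquad t_i=\mathrm{tr}\,G_i,$$

$$a_i=\frac1{1+x_i^TG_ix_i},\qquad \xi_i=x_i^TG_ix_i-t_i .$$

We take $\nu=0$ everywhere except in Step 4 of Lemma 2. The inverses exist almost surely by Assumption 1(b). The Sherman–Morrison formula gives

$$Gx_i=a_iG_ix_i,\qquad G_i-G=a_iG_ix_ix_i^TG_i,\qquad x_i^TGx_i=1-a_i. \tag{3}$$

Thus $a_iG_i=a_iG+Gx_ix_i^TG$, and summing over $i$ gives

$$\sum_ia_i=k+\nu t,\qquad \sum_ia_iG_i=(k+\nu t)G+GSG. \tag{4}$$

In a true linear model, $R(\hat\beta)=\sigma^2v$ with $v=\mathbb Et$. Three lemmas prepare the analysis of $v$.

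**Lemma 1.** *Under Assumption 1, let $A\succ0$ be fixed, $Q=x^TAx$ and $T=\mathrm{tr}A$. Then*

$$\left\|\frac{1+s_d(A)}{1+Q}\right\|_{d/4}\le C\quad(d\ge4),\qquad \mathbb E\frac{(Q-T)^2}{(1+T)(1+Q)}\le C\,\frac{\lambda_1(A)\min(1,T)}{1+s_4(A)} .$$

*Proof.* Put $C_0=2\pi eL^2$. For an orthogonal projection $\Pi$ of rank $d$, Assumption 1(b) and the volume of a ball give $\mathbb P(|\Pi x|^2\le\theta d)\le(C_0\theta)^{d/2}$. Integrating, $\mathbb E(d/|\Pi x|^2)^{d/4}\le2C_0^{d/4}$.

If $d<p$, group the ordered eigenvectors of $A$ into consecutive blocks of size $d$, with projections $\Pi_b$ for $b\le\lfloor p/d\rfloor$. Then $A\succeq\sum_b\lambda_{bd}(A)\Pi_b$ and $d\sum_b\lambda_{bd}(A)\ge s_d(A)$. So $Q/s_d(A)$ dominates a convex combination of the variables $|\Pi_bx|^2/d$. By convexity,

$$\mathbb E\big(s_d(A)/Q\big)^{d/4}\le2C_0^{d/4}. \tag{5}$$

This is trivial for $d\ge p$, and the first claim follows.

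For the second claim put $c_0=1/(4C_0)$. By Assumption 1(a), the event $\{Q\ge c_0T\}$ contributes at most $C\|A\|_F^2/(1+T)^2\le C\lambda_1(A)T/(1+T)^2$. On its complement $(Q-T)^2\le T^2$, so it remains to show that

$$J:=\mathbb E\frac{1\{Q<c_0T\}}{1+Q}\le\frac{C\lambda_1(A)}{T(1+s_4(A))}.$$

Let $d=\lfloor T/(2\lambda_1(A))\rfloor$, so that $\lambda_1(A)/T\ge1/(2d+2)$ and $s_d(A)\ge T/2$. If $d<4$, the bound follows from the first claim with exponent one. If $d\ge4$, then on $\{Q<c_0T\}$ we have

$$\frac{1+T}{1+Q}\le \frac TQ\le c_0^{d/4-1}\Big(\frac TQ\Big)^{d/4}.$$

By (5), $(1+T)J\le2c_0^{-1}2^{-d/4}\le C/(d+1)$, as required. ∎

**Lemma 2.** *Under Assumption 1, for every integer $m\ge1$ there is a $C$ such that, whenever $k\ge C$,*

$$\|t\|_m\le \frac{Cp}{k},\qquad \|\lambda_1(G)\|_m\le \frac{Cn}{k^2},\qquad \left\|\frac1{1+s_4(G)}\right\|_{3/2}\le \frac{Ck}{n}.$$

*Proof. Step 1: the trace without its largest eigenvalues.* Let $d=4m$. Since $G\preceq G_i$, (4) gives $k(1+s_d(G))\le\sum_ia_i(1+s_d(G_i))$. Applying Lemma 1 conditionally on $G_i$, we get $\|1+s_d(G)\|_m\le Cn/k$.

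*Step 2: the full trace.* Set aside $4m+1$ groups of $d'=\min(d,p)$ rows, and let $A$ be the inverse Gram matrix of the other rows. By Step 1, $\|1+s_d(A)\|_m\le Cn/k$. Condition on $A$ and work in its ordered eigenbasis. Let $A_2$ be the diagonal matrix of its last $p-d'$ eigenvalues. Write one group of rows as $(Z_1,Z_2)$, with $Z_1$ square. Then $S\succeq N^TN$, where

$$N=\begin{pmatrix}Z_1&Z_2\\0&A_2^{-1/2}\end{pmatrix},\qquad N^{-1}=\begin{pmatrix}Z_1^{-1}&-Z_1^{-1}Z_2A_2^{1/2}\\0&A_2^{1/2}\end{pmatrix}.$$

Consequently

$$t\le\|N^{-1}\|_F^2\le(1+s_d(A))(1+V),\qquad V=\|Z_1^{-1}\|_F^2\,\frac{1+\|Z_2A_2^{1/2}\|_F^2}{1+s_d(A)} .$$

The quantity $\|Z_1^{-1}\|_F^2$ is the sum of the inverse squared distances of the rows of $Z_1$ from the span of the other rows. The one-dimensional density bound therefore gives $\mathbb P(\|Z_1^{-1}\|_F^2>\theta\,|A)\le C\theta^{-1/2}$. The second factor of $V$ has conditional mean at most $d$. Hence $\mathbb P(V>\theta\,|A)\le C\theta^{-1/4}$ for $\theta\ge1$.

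The groups are conditionally independent, so the smallest of their values of $V$ has tail at most $C\theta^{-m-1/4}$. Its conditional $m$-th moment is bounded, and so $\|1+t\|_m\le Cn/k$.

*Step 3: the largest eigenvalue.* We use the barrier method of Batson, Spielman and Srivastava (2012), in the random form introduced by Srivastava and Vershynin (2013). Set aside $\lfloor k/2\rfloor$ rows and condition on the Gram matrix $S_0$ of the others. Put $\Theta=1+\mathrm{tr}\,S_0^{-1}$ and $c=1/(28(1+L^2))$. By Step 2, $\|\Theta\|_m\le Cn/k$.

We add the rows one at a time. Starting from $\ell=0$, we maintain a number $\ell$ such that the current Gram matrix $S'$ satisfies $S'\succ\ell I$ and $\mathrm{tr}(S'-\ell I)^{-1}\le\Theta$. Let $B=(S'-(\ell+c/\Theta)I)^{-1}$. Since $S'-\ell I\succeq I/\Theta$, we have $B\succ0$, $\mathrm{tr}B\le2\Theta$ and $\mathrm{tr}B\le\Theta+(c/\Theta)\mathrm{tr}B^2$. For the next row $x$,

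$$\mathrm{tr}\big(S'+xx^T-(\ell+c/\Theta)I\big)^{-1}=\mathrm{tr}B-\frac{x^TB^2x}{1+x^TBx}.$$

So $\ell$ may be increased by $c/\Theta$ if $x^TB^2x\ge\mathrm{tr}(B^2)/2$ and $1+x^TBx\le\Theta/(2c)$. Otherwise we leave $\ell$ unchanged.

The first condition has probability at least $7c$ by the Paley–Zygmund inequality. The second fails with probability at most $6c$ by Markov's inequality. The number $H$ of increases therefore dominates a $\mathrm{Bin}(\lfloor k/2\rfloor,c)$ variable, and at the end $\lambda_1(G)\le\Theta/(1+cH)$. Chernoff's bound gives $\mathbb E[(1+cH)^{-m}|S_0]\le Ck^{-m}$, which proves the second claim. The first claim follows from Step 2 if $p\ge n/2$, and from $t\le p\lambda_1(G)$ otherwise.

*Step 4: the lower bound.* Fix $\theta\ge1$ and let $\mathcal A$ be the event $\{1+s_4(S^{-1})\le\theta\}$. Take $\nu=1/\theta$. On $\mathcal A$ we have $1+t\le5\theta$, so (4) gives

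$$\sum_ia_i(1+t_i)\le(k+1+\nu t)(1+t)\le35k\theta .$$

The reciprocals of the summands are $\zeta_i=1+\xi_i/(1+t_i)$, and $\|\zeta_i\|_2\le1+L$. By the inequality between arithmetic and harmonic means, $n^{-1}\sum_i\zeta_i\ge n/(35k\theta)$ on $\mathcal A$. Hence $\mathbb P(\mathcal A)\le C(k\theta/n)^2$. This is trivial for $\theta<1$, and integrating it gives the third claim. ∎

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, $p\le\gamma_0n$ for some $\gamma_0<1$, and $n\ge n_0$. Put $F=G-I/(k+1)$. Then, for every fixed symmetric $B$,*

$$\|\xi_1\|_r+\|a_1-k/n\|_r\le\frac{C\sqrt p}n,\qquad |\mathbb E\langle B,F\rangle|\le\frac{C\sqrt p}{n^2}\|B\|_F,$$

$$\mathbb E\langle B,F\rangle^2\le\frac{C}{n^3}\|B\|_F^2,\qquad \mathbb E\|\mathcal KF\|_F^2\le\frac{Cp}{n^3}.$$

*Proof.* By Lemma 2, every fixed $L^m$ norm of $\lambda_1(G)$ is $O(1/n)$, also after deleting one or two rows. This gives the bound on $\xi_1$.

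Let $A$ be the inverse Gram matrix without rows 1 and 2, and let $Q$ be the $2\times2$ matrix with entries $Q_{ij}=x_i^TAx_j$. By (3),

$$a_1-a_2=\frac{Q_{22}-Q_{11}}{\det(I+Q)}.$$

The denominator is at least one, so $\|a_1-a_2\|_r\le C\sqrt p/n$. By (4), $a_1-k/n=n^{-1}\sum_j(a_1-a_j)$, which proves the first claim.

Next, $\sum_ia_iG_i=(k+1)G$ and $\sum_ia_iG_ix_ix_i^T=GS=I$. Therefore

$$(k+1)\langle B,F\rangle=-\sum_ia_i\big[x_i^TBG_ix_i-\mathrm{tr}(BG_i)\big].$$

Each bracket has mean zero and $L^2$ norm at most $C\|B\|_F/n$. In the expectation we may replace $a_i$ by $a_i-k/n$, and the Cauchy–Schwarz inequality gives the second claim.

For the third claim, put $B_i=G_iBG_i$, so that $\langle B,G\rangle=\langle B,G_i\rangle-a_ix_i^TB_ix_i$. The variable $\langle B,G_i\rangle-\mathrm{tr}(B_i)/(1+t_i)$ does not depend on $x_i$, and differs from $\langle B,G\rangle$ by at most

$$|x_i^TB_ix_i-\mathrm{tr}B_i|+|\mathrm{tr}B_i|\,|\xi_i| .$$

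The second moment of this bound is at most

$$C\|B\|_F^2\,\mathbb E\big[\lambda_1(G_i)^4(1+p^2\lambda_1(G_i)^2)\big]\le C\|B\|_F^2/n^4.$$

The Efron–Stein inequality gives $\mathrm{Var}\langle B,G\rangle\le C\|B\|_F^2/n^3$. Together with the second claim, this proves the third. The fourth follows by applying the third to each entry of $\mathcal KF$. ∎

We can now evaluate the variance term of OLS. We interpret $p/v$ as zero when $v=\infty$.

**Proposition 2.** *Define $\mathcal E$ by*

$$\frac pv=n-p-1-(1-\gamma)\bar\kappa+\mathcal E. \tag{6}$$

*Under Assumption 1, $|\mathcal E|\le C$ for all $n>p$. If also Assumption 2 holds with $r=3$, and $p\le\gamma_0n$ with $\gamma_0<1$, then $|\mathcal E|\le Cn^{-1/2}$.*

*Proof.* By (4), $\sum_ia_i(1+t_i)=k+(k+1)t$. Also,

$$a_i(1+t_i)=1-\frac{\xi_i}{1+t_i}+\frac{a_i\xi_i^2}{1+t_i},$$

and the middle term is integrable with mean zero. We obtain the exact identity

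$$(k+1)v=p+\Delta,\qquad \Delta=n\,\mathbb E\frac{a_1\xi_1^2}{1+t_1}\in[0,\infty]. \tag{7}$$

In particular $0\le p/v\le k+1$, which is Mourtada's bound. It settles the first claim when $k$ is bounded. For larger $k$, apply Lemma 1 conditionally on $G_1$, then Hölder's inequality with exponents $6,6,3/2$, and then Lemma 2:

$$\Delta\le Cn\cdot\frac n{k^2}\cdot\min\Big(1,\frac pk\Big)\cdot\frac kn\le \frac{Cp}k\le Cv.$$

Here we used $\min(1,p/k)\le2p/n$. Thus $p/v=k+1-\Delta/v=k+O(1)$, and the first claim follows from (2).

For the second claim we may assume $n\ge n_0$. Put $w=k/n$. By Lemma 3, both $a_1/(1+t_1)-w^2$ and $a_1^2-w^2$ have $L^3$ norm $O(n^{-1/2})$. Both $\xi_1^2$ and $x_1^TG_1^2x_1$ have $L^{3/2}$ norm $O(p/n^2)$. Since $t=\mathrm{tr}(GSG)=\sum_ia_i^2x_i^TG_i^2x_i$, it follows that

$$\Delta=nw^2\,\mathbb E\xi_1^2+O(\gamma n^{-1/2}),\qquad v=nw^2\,\mathbb E\,\mathrm{tr}\,G_1^2+O(\gamma n^{-1/2}).$$

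By (1), therefore,

$$\Delta=2v+nw^2\,\mathbb E\langle G_1,\mathcal KG_1\rangle+O(\gamma n^{-1/2}). \tag{8}$$

Write $G_1=I/k+F_1$ and apply Lemma 3 to the sample of $n-1$ rows. Using $\|K\|_F\le C\sqrt p$ and $\mathbb E\|F_1\|_F^2\le Cp/n^2$, we get

$$\mathbb E\langle G_1,\mathcal KG_1\rangle=\frac{p\bar\kappa}{k^2}+\frac2k\mathbb E\langle K,F_1\rangle+\mathbb E\langle F_1,\mathcal KF_1\rangle=\frac{p\bar\kappa}{k^2}+O(pn^{-5/2}).$$

Substitution in (8) and (7) gives

$$(k-1)v=p\Big(1+\frac{\bar\kappa}n+O(n^{-3/2})\Big),$$

which implies the second claim. ∎

### 2.2 True linear model

The risks of the semi-supervised estimators can be computed without linearity. Since $\tilde\beta$ is the average of the vectors $x_iy_i$, whose mean is $\beta$,

$$R(\tilde\beta)=\frac{\mathbb E[|x|^2y^2]-\tau^2}{n}. \tag{9}$$

Moreover, $\breve\beta=(1-1/n)\tilde\beta-n^{-2}\sum_{i\ne j}x_iy_j$. Because $x$ and $y$ are centered, the last sum is centered and uncorrelated with $\tilde\beta$. Its mean squared length is $n(n-1)(p\,\mathbb Ey^2+\tau^2)$. Hence

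$$R(\breve\beta)=\Big(1-\frac1n\Big)^2R(\tilde\beta)+\frac{\tau^2}{n^2}+\frac{n-1}{n^3}\big(p\sigma^2+(p+1)\tau^2\big). \tag{10}$$

Now assume a true linear model with $\beta\ne0$. The *largest relative gain* of $\tilde\beta$ is

$$\tilde g=\sup_{\sigma^2>0}\left(1-\frac{R(\tilde\beta)}{\min\{R(\hat\beta),R(0)\}}\right),$$

and $\breve g$ is defined in the same way from $\breve\beta$. An estimator is effective at some noise level exactly when its gain is positive.

**Theorem 1.** *Consider a true linear model satisfying Assumption 1. For all $n>p$ and every noise level,*

$$(1-\tilde g)\min\{R(\hat\beta),R(0)\}\le R(\tilde\beta)\le(1-\tilde g)\max\{R(\hat\beta),R(0)\},$$

*and the same holds for $\breve\beta$ and $\breve g$. The gains satisfy*

$$\tilde g=\frac{(1-\gamma)\bar\kappa-\kappa(\beta)}n+O\Big(\frac1n\Big),\qquad \breve g=\frac{1+(1-\gamma)\bar\kappa-\kappa(\beta)}n+O\Big(\frac1n\Big). \tag{11}$$

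*If also Assumption 2 holds with $r=3$, and $p\le\gamma_0n$ with $\gamma_0<1$, then both remainders are $O(n^{-3/2})$. All bounds are uniform in $\beta$.*

*Proof.* In a true linear model, $\mathbb E[|x|^2y^2]=p\sigma^2+(p+2+\kappa(\beta))\tau^2$. So (9) and (10) become

$$R(\tilde\beta)=\tilde\alpha\tau^2+\gamma\sigma^2,\qquad R(\breve\beta)=\breve\alpha\tau^2+\Big(1-\frac1n\Big)\gamma\sigma^2, \tag{12}$$

where

$$\tilde\alpha=\frac{p+1+\kappa(\beta)}n,\qquad \breve\alpha=\Big(1-\frac1n\Big)\Big(\tilde\alpha-\frac{\kappa(\beta)}{n^2}\Big)+\frac1{n^2}.$$

Both coefficients are positive. Indeed, $n\tilde\alpha\tau^2$ is the total variance of $xx^T\beta$, and $\breve\alpha\ge n^{-2}$ by (10).

If $v<\infty$, then $R(\tilde\beta)=\tilde\alpha R(0)+(\gamma/v)R(\hat\beta)$. This lies between $\tilde\alpha+\gamma/v$ times the smaller risk and the same multiple of the larger one, with equality at $\sigma^2=\tau^2/v$. Thus $1-\tilde g=\tilde\alpha+\gamma/v$. If $v=\infty$, the same formula follows by letting $\sigma\to0$, and the inequalities are immediate. Likewise $1-\breve g=\breve\alpha+(1-1/n)\gamma/v$.

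Using (6), we obtain the exact expressions

$$n\tilde g=(1-\gamma)\bar\kappa-\kappa(\beta)-\mathcal E,\qquad \breve g=\Big(1-\frac1n\Big)\Big(\tilde g+\frac1n+\frac{\kappa(\beta)}{n^2}\Big).$$

Proposition 2 and (2) complete the proof. ∎

For Gaussian covariates $\mathcal E=0$, so $\tilde g=0$ and $\breve g=(n-1)/n^2$. This recovers the two conclusions of Yuval and Rosset on effectiveness. In this case (12) gives the bias ratio $\breve\alpha/\tilde\alpha=1-1/n+1/(n(p+1))$. This is slightly above the interval $[1-2/n,1-1/n]$ stated in their preprint, and the correction does not affect those conclusions.

**Corollary 1.** *Let the coordinates of $x$ be i.i.d., with a bounded density, a finite sixth moment, and fourth moment $\mu_4$. For $p\le\gamma_0n$ and every $\beta\neq0$,*

$$n\tilde g=\gamma(3-\mu_4)+O(n^{-1/2}),\qquad n\breve g=1+\gamma(3-\mu_4)+O(n^{-1/2}).$$

*Proof.* Here $K=(\mu_4-3)I$. Apply Proposition 1 and Theorem 1. ∎

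Suppose $p/n$ tends to $\gamma_\infty\in(0,1)$ and $n$ is large. Then $\tilde\beta$ has a range of effectiveness if $\mu_4<3$, and has none if $\mu_4>3$. For $\breve\beta$ the threshold is $\mu_4=3+1/\gamma_\infty$. With Laplace coordinates and $\gamma_\infty>1/3$, for example, $\breve\beta$ is not effective at any noise level.

Dependence between coordinates can raise the gain well above $1/n$, but for log-concave covariates this happens only in exceptional directions.

**Corollary 2.** *Consider a true linear model with log-concave covariates.*

*(i) For all $n>p$ and $\beta\ne0$, both $|\tilde g|$ and $|\breve g|$ are at most $(4\sqrt p+C)/n$, where $C$ is universal.*

*(ii) There are log-concave distributions and vectors $\beta$ for which both gains equal $(\sqrt\pi/2+o(1))\sqrt p/n$ as $p\to\infty$, uniformly in $n>p$.*

*(iii) If $p\le\gamma_0n$ and the direction of $\beta$ is uniform on the sphere, then $n\tilde g=-\gamma\bar\kappa+O_P(p^{-1/2})$ and $n\breve g=1-\gamma\bar\kappa+O_P(p^{-1/2})$. Moreover $-2\le\bar\kappa\le6$, and neither constant can be improved.*

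*Proof.* (i) By Letwin's inequality, the spectrum of $\mathcal K$ lies in $[-2,6]$. With $u=\beta/\tau$,

$$|\kappa(\beta)-2|=|\langle uu^T,(\mathcal K-2)I\rangle|\le4\sqrt p .$$

Now use (11).

(ii) Put $d=p-1$, and let $(z_0,z)\in\mathbb R\times\mathbb R^d$ have density proportional to

$$e^{-|z|^2/2}\,1\{|z_0|+|z|^2\le d\}.$$

This law is log-concave and centered, and has diagonal covariance. Let $x=(x',x'')$ be its standardization, and take $\beta=e_1$.

Put $s=(d-|z|^2)/\sqrt{2d}$. Then $z_0=\sqrt{2d}\,sU$, with $U$ uniform on $[-1,1]$ and independent of $z$. The law of $s$ is that of $(d-\chi_d^2)/\sqrt{2d}$ weighted by its positive part. By the central limit theorem with convergence of moments, the moments of $s$ converge to those of the Rayleigh density $se^{-s^2/2}$ on $s>0$. In particular,

$$\mathbb Es\to\sqrt{\pi/2},\qquad \mathbb Es^2\to2,\qquad \mathbb Es^3\to3\sqrt{\pi/2}.$$

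Since $x'^2=3s^2U^2/\mathbb Es^2$ and $\mathbb E|z|^2/d\to1$,

$$\kappa(e_1)=\mathbb Ex'^4-3+\mathrm{Cov}(x'^2,|x''|^2)=O(1)-(1+o(1))\sqrt{2d}\,\frac{\mathrm{Cov}(s^2,s)}{\mathbb Es^2}.$$

This equals $-(\sqrt\pi/2+o(1))\sqrt p$, and (11) gives the claim.

(iii) For $u$ uniform on the sphere, $u^TKu$ has mean $\bar\kappa$ and variance at most $2\|K\|_F^2/p^2\le72/p$. The expansions follow from Theorem 1. The range of $\bar\kappa$ follows from the spectrum of $\mathcal K$. The uniform law on a ball has $\bar\kappa=-2(p+2)/(p+4)$, and independent centered exponential coordinates have $\bar\kappa=6$. ∎

### 2.3 Misspecified linear model

We now allow the residual to depend on the covariates in an arbitrary way. By its definition, it still satisfies $\mathbb E\epsilon=0$ and $\mathbb E[x\epsilon]=0$.

**Assumption 3.** Assumptions 1 and 2 hold with $r=4$, $p\le\gamma_0n$ for some $\gamma_0<1$, and $\|\epsilon\|_{12}\le M\sigma$.

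Up to a relative error $O(1/n)$, the dependence between $\epsilon$ and $x$ affects OLS through one number.

**Proposition 3.** *Let $\omega=\mathrm{Cov}(|x|^2,\epsilon^2)$. Under Assumption 3, for $n\ge n_0$,*

$$R(\hat\beta)=\frac{p\sigma^2+(1-2\gamma)\,\omega}{n-p}+O\Big(\frac{\sigma^2p}{n^2}\Big),\qquad c\gamma\sigma^2\le R(\hat\beta)\le C\gamma\sigma^2. \tag{13}$$

*Proof.* By scaling, take $\sigma=1$. Write

$$\delta=\hat\beta-\beta=G\sum_ix_i\epsilon_i=\sum_ia_iG_ix_i\epsilon_i .$$

*Step 1: the error has no preferred direction.* We claim that

$$\|\delta\|_4\le C\sqrt\gamma,\qquad |\mathbb E\delta|\le C\sqrt p/n,\qquad \lambda_1(\mathbb E[\delta\delta^T])\le C/n. \tag{14}$$

Hölder's inequality gives $\|x\epsilon\|_{24/5}\le\|x\|_8\|\epsilon\|_{12}\le C\sqrt p$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, $\|\sum_ix_i\epsilon_i\|_{24/5}\le C\sqrt{np}$. Since $\|\lambda_1(G)\|_{24}\le C/n$, the first bound follows.

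Let $u$ be a unit vector, so that $\|u^TG_1x_1\|_4\le C/n$. Because $\mathbb E[x_1\epsilon_1]=0$,

$$u^T\mathbb E\delta=n\,\mathbb E[(a_1-k/n)\,u^TG_1x_1\,\epsilon_1].$$

Lemma 3 now gives the second bound.

Let $\delta_{(1)}$ be the error of OLS without the first observation. Then $\delta-\delta_{(1)}=a_1G_1x_1(\epsilon_1-x_1^T\delta_{(1)})$. By the Efron–Stein inequality,

$$\mathrm{Var}(u^T\delta)\le n\|u^TG_1x_1\|_4^2\,\|\epsilon_1-x_1^T\delta_{(1)}\|_4^2\le C/n.$$

Together with the second bound, this proves the third.

*Step 2: an exact identity.* Add an independent observation $(x_0,\epsilon_0)$, and put

$$z=x_0^T\delta,\qquad q=x_0^TGx_0,\qquad \xi=q-t,\qquad q_*=\frac p{k+1},\qquad w=\frac1{1+q_*}=\frac{k+1}{n+1}.$$

Note that $t-q_*=\mathrm{tr}F$. Lemma 3, applied to the samples of sizes $n+1$ and $n$, gives

$$\|\xi\|_4+\Big\|\frac1{1+t}-w\Big\|_4\le\frac{C\sqrt p}n,\qquad |\mathbb Et-q_*|\le\frac{Cp}{n^2},\qquad \mathbb E(t-q_*)^2\le\frac{Cp}{n^3}. \tag{15}$$

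In the OLS fit to all $n+1$ observations, the residual vector $(\hat\epsilon_i)$ is an orthogonal projection of $(\epsilon_i)$. Hence $\sum_i\hat\epsilon_i^2=\sum_i\hat\epsilon_i\epsilon_i$, and by exchangeability $\mathbb E\hat\epsilon_0^2=\mathbb E[\hat\epsilon_0\epsilon_0]$. Since $\hat\epsilon_0=(\epsilon_0-z)/(1+q)$, this reads

$$\mathbb E[\varphi_1(q)z^2]=\mathbb E[\varphi_2(q)\epsilon_0^2]+\mathbb E[\varphi_3(q)\epsilon_0z], \tag{16}$$

where

$$\varphi_1(q)=\frac1{(1+q)^2},\qquad \varphi_2(q)=\frac q{(1+q)^2},\qquad \varphi_3(q)=\frac{1-q}{(1+q)^2}.$$

*Step 3: expansion.* Each $\varphi_j$, and each of its derivatives, is a polynomial in $1/(1+q)$. Therefore

$$|\varphi_j(q)-\varphi_j(t)-\varphi_j'(q_*)\xi|\le C\xi^2+C|\xi|\Big|\frac1{1+t}-w\Big| .$$

By (15), the right side has $L^2$ norm $O(p/n^2)$. Each $U\in\{z^2,\epsilon_0^2,\epsilon_0z\}$ has $\|U\|_2\le C$, so

$$\mathbb E[\varphi_j(q)U]=\mathbb E[\varphi_j(t)U]+\varphi_j'(q_*)\mathbb E[\xi U]+O(p/n^2).$$

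Integrating first over the new observation, and using (14) and (15), we find

$$\mathbb E[\varphi_1(t)z^2]=\mathbb E[\varphi_1(t)|\delta|^2]=w^2R(\hat\beta)+O(p/n^2),$$

$$\mathbb E[\varphi_2(t)\epsilon_0^2]=\mathbb E\varphi_2(t)=w^2q_*+O(p/n^2),\qquad \mathbb E[\varphi_3(t)\epsilon_0z]=0 .$$

It remains to evaluate the three terms $\mathbb E[\xi U]$. In each we substitute $G=I/(k+1)+F$.

First, by (1),

$$\mathbb E[\xi z^2]=2\,\mathbb E[\delta^TG\delta]+\frac{\langle K,\mathbb E[\delta\delta^T]\rangle}{k+1}+\mathbb E[\delta^T(\mathcal KF)\delta].$$

By (2), (14) and Lemmas 2 and 3, these terms are respectively $O(\gamma/n)$, $O(p/n^2)$ and $O(\gamma\sqrt p\,n^{-3/2})$. Thus $\mathbb E[\xi z^2]=O(p/n^2)$.

Second, let $W=\mathbb E[\epsilon^2(xx^T-I)]$. Then $\mathrm{tr}W=\omega$, and $\|W\|_F\le L\|\epsilon\|_4^2\le C$ by duality and Assumption 1(a). By Lemma 3,

$$\mathbb E[\xi\epsilon_0^2]=\mathbb E\langle W,G\rangle=\frac\omega{k+1}+O(p/n^2).$$

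Third, let $D(u)=\mathbb E[\epsilon\,(u^Tx)(xx^T-I)]$. This matrix is linear in $u$, and the same duality gives $\|D(u)\|_F\le C|u|$. Writing $\delta^{(j)}$ for the coordinates of $\delta$,

$$\mathbb E[\xi\epsilon_0z]=\frac{\mathrm{tr}\,D(\mathbb E\delta)}{k+1}+\sum_{j=1}^p\mathbb E\big[\delta^{(j)}\langle D(e_j),F\rangle\big].$$

The first term is $O(\sqrt p\,|\mathbb E\delta|/n)$. By Lemma 3, the second is $O(\|\delta\|_2\sqrt{p/n^3})$. Both are $O(p/n^2)$ by (14).

Since $\varphi_2'(q_*)=w^2(2w-1)$, equation (16) becomes

$$R(\hat\beta)=\frac{p+(2w-1)\omega}{k+1}+O(p/n^2).$$

Now $w=1-\gamma+O(1/n)$ and $|\omega|\le C\sqrt p$. This proves the expansion and the upper bound in (13).

*Step 4: the lower bound.* The Paley–Zygmund inequality gives $\mathbb P(\epsilon^2\ge1/2)\ge1/(4M^4)$. If $|x|^2\le\theta p$, then at least half of the coordinates have square at most $2\theta$. By Assumption 1(b) and Markov's inequality, this has probability at most $4L\sqrt{2\theta}$. Taking $\theta$ small shows that $p+\omega=\mathbb E[|x|^2\epsilon^2]\ge cp$. Since $\gamma|\omega|\le Cp\,n^{-1/2}$, the lower bound follows for $n\ge n_0$. ∎

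**Theorem 2.** *Let $\Gamma=\mathrm{Cov}\big(|x|^2,\;y^2-(1-2\gamma)\epsilon^2\big)$. Under Assumption 3, for $n\ge n_0$,*

$$R(\tilde\beta)=\gamma R(0)+(1-\gamma)R(\hat\beta)+\frac{\Gamma-\tau^2}n+O\Big(\frac{R(\hat\beta)}n\Big). \tag{17}$$

*Moreover, for both $\dot\beta=\tilde\beta$ and $\dot\beta=\breve\beta$,*

$$\Big(1-\frac Cp-\frac C{\sqrt n}\Big)\min\{R(\hat\beta),R(0)\}\le R(\dot\beta)\le\Big(1+\frac C{\sqrt n}\Big)\max\{R(\hat\beta),R(0)\}. \tag{18}$$

*For $n\ge n_0$ and every $p\le\gamma_0n$, the orders $1/p+1/\sqrt n$ and $1/\sqrt n$ in (18) are attained with Gaussian covariates and a universal $M$.*

*Proof.* By (9),

$$nR(\tilde\beta)=p(\sigma^2+\tau^2)+\mathrm{Cov}(|x|^2,y^2)-\tau^2.$$

Subtracting $(n-p)R(\hat\beta)$ and using (13) gives (17).

Put $h=R(\hat\beta)$. Since $y^2-(1-2\gamma)\epsilon^2=2\gamma\epsilon^2+2\epsilon x^T\beta+(x^T\beta)^2$, the Cauchy–Schwarz inequality gives $|\Gamma-\tau^2|\le C\sqrt p\,(\gamma\sigma^2+\sigma\tau+\tau^2)$. Using $\gamma\sigma^2\le Ch$, we obtain

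$$\big|R(\tilde\beta)-\gamma\tau^2-(1-\gamma)h\big|\le C\Big(\frac{h+\tau\sqrt h}{\sqrt n}+\frac{\sqrt p}n\tau^2\Big). \tag{19}$$

The upper bound in (18) for $\tilde\beta$ follows at once.

For the lower bound we may assume that $p$ exceeds a large constant, since otherwise it holds trivially after enlarging $C$. If $\tau^2\le h$, then (19) gives

$$R(\tilde\beta)\ge\gamma\tau^2+(1-\gamma-Cn^{-1/2})h\ge(1-Cn^{-1/2})\tau^2.$$

If $\tau^2=h+s^2$ with $s\ge0$, then $\tau\le\sqrt h+s$. Since $C\sqrt p/n\le\gamma/2$, (19) gives

$$R(\tilde\beta)\ge(1-Cn^{-1/2})h+\frac\gamma2s^2-Cs\sqrt{h/n}\ge\Big(1-Cn^{-1/2}-\frac{C^2}{2p}\Big)h.$$

This proves (18) for $\tilde\beta$. It follows for $\breve\beta$ because (10) implies

$$(1-2/n)R(\tilde\beta)\le R(\breve\beta)\le R(\tilde\beta)+C(h+\gamma\tau^2)/n. \tag{20}$$

For sharpness, let $x$ be standard Gaussian, $\beta=\tau e_1$, and

$$\epsilon=\pm\,\sigma\,\frac{(e_1^Tx)(|x|^2-p-2)}{\sqrt{2(p+2)}} .$$

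Under the weight $(e_1^Tx)^2$, the variable $|x|^2$ has the $\chi^2_{p+2}$ distribution. From this and symmetry,

$$\mathbb E\epsilon=0,\quad \mathbb E[x\epsilon]=0,\quad \mathbb E\epsilon^2=\sigma^2,\quad \omega=6\sigma^2,\quad \mathrm{Cov}(|x|^2,\epsilon x^T\beta)=\pm\sigma\tau\sqrt{2(p+2)} .$$

Gaussian hypercontractivity gives $\|\epsilon\|_{12}\le11^{3/2}\sigma$. By (13) and (17),

$$h=\frac{(p+6)\sigma^2}{n-p}\big(1+O(1/n)\big),\qquad R(\tilde\beta)=(1-\gamma)h+\frac{(p+1)\tau^2\pm2\sigma\tau\sqrt{2(p+2)}}n+O(h/n).$$

The risk $h$ does not depend on $\tau$, so we may choose $\tau^2=h$. Then

$$\frac{R(\tilde\beta)}h=1\pm\sqrt{\frac{8(1-\gamma)(p+2)}{(p+6)\,n}}+O(1/n).$$

Thus the order $n^{-1/2}$ is attained on both sides of (18).

It remains to attain the order $1/p$ when $p\le c\sqrt n$, for a small $c$. Take the minus sign and $\tau=\sigma\sqrt{2(p+2)}/(p+1)$. Then $\tau^2\ge h$, and

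$$\frac{R(\tilde\beta)}h\le1-\frac{2(1-\gamma)}{p+6}+O(1/n).$$

In each example $\gamma\tau^2\le Ch$. By (20), the same orders are attained by $\breve\beta$. ∎

## 3 Discussion

### 3.1 Summary

The Sandwich phenomenon does not depend on Gaussian covariates, on linearity, or on constant variance. Under our assumptions it holds up to a relative error that vanishes as the dimension grows. For log-concave covariates with $p\le\gamma_0n$ and $p$ large, the largest relative gain of $\tilde\beta$ or $\breve\beta$ over both competitors has the following exact orders.

| Setting | Order of the largest gain |
|---|---|
| True linear model, typical direction of $\beta$ | $p/n^2$ for $\tilde\beta$, and $1/n$ for $\breve\beta$ (for $p/n$ bounded below) |
| True linear model, most favorable direction | $\sqrt p/n$ |
| General response satisfying Assumption 3 | $1/p+1/\sqrt n$ |

In particular, the constant-factor gain that misspecification can give these estimators is a low-dimensional effect. These limits concern $\tilde\beta$ and $\breve\beta$ only. Other uses of the known covariance, such as ridge penalties (Dicker, 2012) or mixing (Yuval and Rosset, 2023), are not subject to them.

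### 3.2 Scope and open questions

The recent preprints of Letwin and of Bizeul, Klartag and Lehec are used only for log-concave covariates, in Proposition 1(i) and Corollary 2. The proofs of Theorems 1 and 2 under their stated assumptions do not rely on them.

Our constants are not optimized, so the bounds give no numerical guarantee at sample sizes such as $n=50$. We do not know the best constant in Corollary 2, which lies between $\sqrt\pi/2$ and $4$. It also remains open whether the finer expansions extend to $p/n\to1$, and what replaces them for non-linear link functions.
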